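# Eclipsed and Phantom Modes in Natural Variational Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Natural variational annealing searches for the modes of a function $\ell$ by fitting a Gaussian mixture to $e^{\ell/\omega}$ as $\omega\to0$. Local modes are read from components whose weights vanish. We ask which points such components can locate. The answer is governed by the second-order Taylor polynomial $P_x$ of $\ell$ at each located mode $x$, evaluated far from $x$. If $x$ keeps a positive weight, no stationary mixture locates a mode $y$ with $\ell(y)<P_x(y)$, for any fixed number of components. Conversely, in general position, every non-degenerate local maximum of $\ell$ under the constraints $\ell\ge P_x$ is located by local maximizers of the variational objective. These points include *phantoms*, at which $\nabla\ell\neq0$, and a strongly concave function can have infinitely many of them. For the two-component annealed flow, we show that a mode below $P_x$ can be kept only by cooling faster than $1/t$. Freezing the weights restores the lost modes and removes the phantoms.

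## 1 Introduction

Let $\ell:\mathbb R^d\to\mathbb R$ be a smooth function whose global and local maxima are sought. Natural variational annealing (NVA), due to Le Minh et al. (2025), applies natural-gradient ascent to the problem
$$\max_q\ \mathcal L_\omega(q):=\mathbb E_q[\ell]+\omega\mathcal H(q),\qquad q=\sum_{k=1}^K\pi_k\,\mathcal N(\mu_k,\Sigma_k),\tag{P1}$$
where $\mathcal H$ is the entropy. It lowers the temperature $\omega$ to zero and returns the means. Its authors advise taking more components than there are global modes. They expect each extra component to end either at a local mode, with vanishing weight, or at a mode that is already occupied.

The existing low-temperature theory describes the global modes. The Gibbs measure $g_\omega\propto e^{\ell/\omega}$ converges to a measure $g_0$ carried by them, with weights proportional to $\det(-\nabla^2\ell)^{-1/2}$ (Hwang, 1980). The optimal single Gaussian near a mode is well understood (Katsevich and Rigollet, 2024; Le Minh et al., 2025). The closest result is Theorem 2.1 of Le Minh et al. (2026): on a compact domain, optimal mixtures with enough components satisfy $\mathrm{KL}(q\|g_\omega)\to0$. This places no restriction on a component of exponentially small weight. That paper remarks that secondary modes may disappear on cooling, but gives no criterion.

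Another line of work studies mode collapse, in which several components go to the same mode. Soletskyi et al. (2024) analyze it for a bimodal Gaussian target, and Fogliani et al. (2026) show in that model how a slow schedule prevents it. The effects found here concern separated components, and they persist at exact stationary points.

Our question is: *which points can the components of vanishing weight locate?* Such components are irrelevant for inference, but they carry all that NVA reports about local modes. The difficulty is that their density and the far tails of the heavier components are both of order $e^{-c/\omega}$, so neither can be neglected.

**Contributions.**

1. *Eclipsed modes.* We give a necessary and sufficient condition, up to ties, for a local mode to be located together with the global ones. It does not depend on $K$ (Theorem 3.2 and Corollary 3.3).
2. *Phantom modes.* For separated components, the limit of (P1) is a constrained maximization of $\ell$. In general position, its first-order conditions are necessary, under polynomial bounds on the covariances, and its second-order conditions are sufficient (Theorems 4.2 and 4.3). Its boundary solutions are not critical points of $\ell$.
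3. *Schedule and weights.* We identify the critical cooling rate for two components (Theorem 5.1), and we show that eclipses and phantoms come from learning the weights (Proposition 5.2).

**Outline.** Section 2 fixes the setting. Sections 3 and 4 treat eclipses and phantoms. Section 5 treats the schedule and the weights, and Section 6 gives examples. The proofs are in the appendices.

## 2 Stationary mixtures and shadows

Throughout, $\ell$ is $C^4$ and its fourth derivatives grow at most polynomially. For $z\in\mathbb R^d$, let $H_z=-\nabla^2\ell(z)$ and
$$P_z(\xi)=\ell(z)+\nabla\ell(z)\cdot(\xi-z)-\tfrac12(\xi-z)^TH_z(\xi-z).$$
A *mode* is a point $x$ with $\nabla\ell(x)=0$ and $H_x\succ0$. Its *shadow* is the open set $\{\ell<P_x\}$. A mode $y$ in this set is *eclipsed* by $x$. Explicitly, this means
$$\ell(x)-\ell(y)>\tfrac12(y-x)^TH_x(y-x).$$

All mixtures have positive weights and positive definite covariances. We write $q_k=\mathcal N(\mu_k,\Sigma_k)$, $S_k=\Sigma_k^{-1}$, and $\mathbb E_k$ for the expectation under $q_k$. Let $f_\omega=\ell-\omega\log q$. By the gradient formulas of Lin et al. (2019), which NVA uses, $q$ is *stationary* for (P1) exactly when, for all $k$,
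$$\mathbb E_k\nabla f_\omega=0,\qquad \mathbb E_k\nabla^2f_\omega=0,\qquad \mathbb E_kf_\omega=\mathcal L_\omega(q).\tag{1}$$
These are the equations for the mean, the covariance and the weight.

Limits are taken along a sequence $\omega\to0$, with $K$ fixed. Component $k$ *settles at* $z$ if $\mu_k\to z$ and $\Sigma_k\to0$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Eclipsed modes

One might hope to shorten the tail at a mode by placing several narrower components there. Our first result rules this out at every stationary point.

**Proposition 3.1.** *Consider mixtures satisfying the first two equations of (1) for all components. Suppose that component $k$ settles at $x$ and that $\liminf\pi_k>0$. Suppose also that $x$ is a mode or that $\Sigma_k=O(\omega)$. Then $x$ is a mode and $\Sigma_k/\omega\to H_x^{-1}$.*

Le Minh et al. (2025) prove this limit for one Gaussian and strictly concave $\ell$, and argue heuristically for optimal mixtures with one component per mode. Here nothing is assumed about the behavior of the other components.

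**Theorem 3.2 (Eclipse).** *Consider stationary mixtures with any fixed number of components. Suppose that a component with weight bounded away from zero settles at a mode $x$. Then no component settles in the shadow of $x$.*

The proofs are in Appendix B. Together with Theorem 4.3 below, they give an exact criterion.

**Corollary 3.3.** *Suppose that the global maxima of $\ell$ are modes $\xi_1^*,\dots,\xi_I^*$. Let $y$ be another mode, with $\ell(y)\ne\max_iP_{\xi_i^*}(y)$. The following are equivalent.*

1. *For some $K$, a sequence of stationary mixtures converges weakly to $g_0$ and has a component settling at $y$.*
2. *The same holds with $K=I+1$ and with local maximizers of $\mathcal L_\omega$.*
3. *No global mode eclipses $y$.*

Thus a local mode that cannot be located with one extra component cannot be located with any fixed number of them.

## 4 Phantom modes

### 4.1 A constrained problem

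A light component that climbs $\ell$ may reach the edge of a shadow before it reaches a mode. To describe this, let $Z$ be a set of $K$ distinct points, and let $X\subseteq Z$ consist of those at which $\nabla\ell=0$. For $z\in Z$, consider
$$\max_\xi\ \ell(\xi)\quad\text{subject to}\quad\ell(\xi)\ge P_x(\xi)\ \text{ for all }x\in X\setminus\{z\}.\tag{P2}$$
The constraints active at $z$ are indexed by $J(z)=\{x\in X\setminus\{z\}:P_x(z)=\ell(z)\}$.

**Assumption 4.1 (General position).**

- (G1) If $z\in X$, then $J(z)$ is empty.
- (G2) If $z\in Z\setminus X$, the vectors $\nabla\ell(z)-\nabla P_x(z)$, $x\in J(z)$, are linearly independent.
- (G3) If $z\in Z\setminus X$, then $\nabla\ell(z)\cdot(z'-z)\neq0$ for all $z'\in Z\setminus\{z\}$.

Condition (G3) is automatic when $d=1$.

After normalizing the multipliers, $z$ is a *Karush–Kuhn–Tucker (KKT) point* of (P2) if it is feasible and
$$\nabla\ell(z)=\sum_{x\in J(z)}\theta_x\nabla P_x(z),\qquad\theta_x\ge0,\qquad\sum_{x\in J(z)}\theta_x<1.\tag{2}$$
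Let $V_z$ be the subspace orthogonal to all $\nabla P_x(z)$, $x\in J(z)$. At a KKT point, the vectors in (G2) form a basis of $V_z^\perp$. We call a KKT point a *non-degenerate local solution* if all $\theta_x>0$ and
$$N_z:=H_z-\sum_{x\in J(z)}\theta_xH_x\quad\text{is positive definite on }V_z.$$
These are the usual second-order sufficient conditions with strict complementarity. For $z\in X$, they say that $z$ is a mode eclipsed by no other point of $X$. For $z\notin X$, we call $z$ a *phantom*.

### 4.2 Classification of the limits

Call a sequence of mixtures *tame* if $\omega^{C}\,\mathrm{Id}\preceq\Sigma_k\preceq C\omega\,\mathrm{Id}$ for some $C$ and all $k$.

**Theorem 4.2 (Necessary conditions).** *Let $Z=\{z_1,\dots,z_K\}$ satisfy Assumption 4.1. Suppose that, along a tame sequence of stationary mixtures, component $k$ settles at $z_k$ for every $k$. Then every point of $X$ is a mode, and every $z\in Z$ is a KKT point of its problem (P2).*

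For the converse, let $D_z$ be the linear map equal to $\sqrt\omega\,\mathrm{Id}$ on $V_z$ and to $\omega\,\mathrm{Id}$ on $V_z^\perp$. The symbol $\asymp$ means equality up to bounded factors, in the positive semidefinite order for matrices.

**Theorem 4.3 (Sufficient conditions).** *Let $Z$ satisfy Assumption 4.1, and let every $z\in Z$ be a non-degenerate local solution of its problem (P2). For all small $\omega$, (P1) has a local maximizer with one component for each $z\in Z$, such that*
$$\mu_z\to z,\qquad\Sigma_z\asymp D_z^2,\qquad\pi_z\asymp\omega^{|J(z)|/2}\,e^{(\ell(z)-\max_Z\ell)/\omega}.$$
*The weights of the modes $x\in X$ are asymptotically proportional to $e^{\ell(x)/\omega}(\det H_x)^{-1/2}$.*

The proofs are in Appendices C and D. The sequence given by Theorem 4.3 is tame, so the two theorems differ only by the usual gap between first-order and second-order conditions.

A component at a phantom resembles one at a local mode. Its mean converges, its covariance vanishes, and its weight decays at the Gibbs rate for its height. It can be recognized by its shape: its variance along $\nabla\ell(z)$ has order $\omega^2$ instead of $\omega$.

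## 5 Role of the annealing schedule and of the weights

### 5.1 The critical schedule

With exact gradients and in continuous time, the NVA updates become
$$\dot S_k=-\mathbb E_k\nabla^2f_{\omega},\qquad\dot\mu_k=\Sigma_k\mathbb E_k\nabla f_{\omega},\qquad\frac{d}{dt}\log\frac{\pi_k}{\pi_K}=\mathbb E_kf_{\omega}-\mathbb E_Kf_{\omega}.\tag{3}$$
Take $\omega(t)=\kappa t^{-a}$ for $t\ge1$, with $\kappa,a>0$, and set
$$\gamma=\begin{cases}1&\text{if }a<1,\\ \kappa/(1+\kappa)&\text{if }a=1,\\ 0&\text{if }a>1.\end{cases}$$
The flow need not be close to stationarity, so a component may remain in a shadow. We can say where.

**Theorem 5.1.** *Let $K=2$, let $x$ be a mode, and let $z$ lie in its shadow.*

1. *Suppose that along a solution of (3), as $t\to\infty$, component 1 settles at $x$ with $\liminf\pi_1>0$, and component 2 settles at $z$ with $\|\Sigma_2\|\log t\to0$. Then $\nabla\ell(z)=\gamma\nabla P_x(z)$.*
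2. *Suppose that $z$ is a mode of $\ell-\gamma P_x$. For every large $t_0$, a non-empty open set of initial conditions at time $t_0$ has the behavior in part 1, with $t\Sigma_2\to(H_z-\gamma H_x)^{-1}$.*

The proof is in Appendix E. Since $\nabla P_x$ vanishes only at $x$, an eclipsed mode $y$ is such a limit if and only if $a>1$. For $a=1$ and small $\kappa$, the implicit function theorem gives a limit at distance of order $\kappa$ from $y$. Slow cooling, which protects against mode collapse, therefore loses eclipsed modes.

The factor $\gamma$ measures the lag of the covariances behind the temperature. Fogliani et al. (2026) found a lag of this kind for another flow. The discrete choices $\omega_n\propto n^{-\alpha}$ and $\rho_n\propto\omega_n^{-\beta}$ of Le Minh et al. (2025) correspond, through $t=\sum\rho_n$, to $a=\alpha/(1+\alpha\beta)$.

### 5.2 Frozen weights

**Proposition 5.2.** *Fix positive weights in (P1) and optimize only the means and covariances.*

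1. *Along stationary mixtures, a component that settles with $\Sigma_k=O(\omega)$ settles at a mode.*
2. *For any distinct modes $x_1,\dots,x_K$ and all small $\omega$, there are local maximizers whose $k$th component settles at $x_k$ for every $k$.*

The proof is in Appendix F. Fixed weights are a familiar simplification (Gershman et al., 2012; Huix et al., 2024). For the search for local modes, they remove an actual obstruction.

## 6 Examples

**An eclipse threshold.** Let $\ell(0)=0$ and $\ell'(\xi)=-\xi(\xi^2+\eta)(\xi-3)(\xi-4)$, with $\eta>0$. The modes are $0$, which is global, and $4$. We have $\ell(4)=-256/15-32\eta/3$ and $P_0(4)=-96\eta$. In the sense of Corollary 3.3, two components locate both modes if $\eta>1/5$, and no fixed number does so if $\eta<1/5$.

**Phantoms of a concave function.** Let $\ell(\xi)=-4\xi^2+\sin2\xi-2\sin\xi$. Then $-14\le\ell''\le-2$, the only critical point is $0$, and $P_0(\xi)=-4\xi^2$. At each $z\in\{\pi,3\pi,5\pi,\dots\}$,
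$$\ell(z)=P_0(z),\qquad\ell'(z)=\Big(1-\frac1{2z}\Big)P_0'(z),\qquad V_z=\{0\}.$$
By Theorem 4.3, for every $K\ge2$ there are local maximizers whose components settle at $0,\pi,3\pi,\dots,(2K-3)\pi$.

**Styblinski–Tang's function.** This benchmark of Le Minh et al. (2025) is a sum of identical univariate quartics. The two modes of the quartic differ in height by about $14$, while the Taylor polynomial at the higher one drops by about $552$ between them. Summing over coordinates, no mode eclipses another. All $2^d$ modes can therefore be located at once, in agreement with their experiments.

## 7 Conclusion

At low temperature, the light components of a stationary mixture seek maxima of $\ell$ outside the shadows of the higher modes. This removes some local modes and adds points that are not critical. Extra components do not recover the lost modes, whereas frozen weights do.

Our results concern a fixed $K$ and exact gradients without fitness shaping. Theorem 4.2 requires distinct limits in general position and tame covariances. We have analyzed the flow only for $K=2$ and for limits strictly inside a shadow. In particular, we have not proved that it follows the local maximizers of Theorem 4.3.

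## References

- Fogliani, L., Loureiro, B., and Gabrié, M. (2026). Annealing in variational inference mitigates mode collapse: A theoretical study on Gaussian mixtures. arXiv:2602.12923.
- Gershman, S., Hoffman, M., and Blei, D. (2012). Nonparametric variational inference. *ICML*.
- Huix, T., Korba, A., Durmus, A., and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.
- Hwang, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. *Annals of Probability*, 8(6):1177–1182.
- Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics*, 52(4).
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Le Minh, T., Arbel, J., Forbes, F., and Nguyen, H. D. (2026). A variational framework for modal estimation. arXiv:2602.17956.
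- Le Minh, T., Arbel, J., Möllenhoff, T., Khan, M. E., and Forbes, F. (2025). Natural variational annealing for multimodal optimization. arXiv:2501.04667.
- Lin, W., Khan, M. E., and Schmidt, M. (2019). Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*.
- Salimans, T. and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis*, 8(4):837–882.
- Soletskyi, R., Gabrié, M., and Loureiro, B. (2024). A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300.
- Xu, W., Fazel, M., and Du, S. S. (2024). Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*.

# Appendices

## A Projections and unnormalized mixtures

We use the regression view of variational inference, with unnormalized densities, from Salimans and Knowles (2013).

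Let $\mathcal Q$ be the space of polynomials of degree at most two, with a fixed norm. Let $\mathcal Q_-$ be the open subset with negative definite Hessian. Let $\Pi_k$ be the orthogonal projection of $L^2(q_k)$ onto $\mathcal Q$. Gaussian integration by parts gives
$$\Pi_kf(\xi)=\mathbb E_kf+\mathbb E_k[\nabla f]\cdot(\xi-\mu_k)+\tfrac12\big\langle\mathbb E_k\nabla^2f,\ (\xi-\mu_k)(\xi-\mu_k)^T-\Sigma_k\big\rangle.\tag{4}$$
In particular, $\Pi_k\ell\to P_z$ when component $k$ settles at $z$. In the variable $v=S_k^{1/2}(\xi-\mu_k)$, the coefficients of $\Pi_kf$ are $O(\|f\|_{L^2(q_k)})$. So, for bounded $\mu_k$ and $\Sigma_k$,
$$\|\Pi_kf\|\le C\|S_k\|\,\|f\|_{L^2(q_k)}.\tag{5}$$

For $m>0$, write $U=mq=\sum_ku_k$, where $u_k=m\pi_kq_k=e^{A_k}$ and $A_k\in\mathcal Q_-$. Note that
$$A_k(\xi)=\mathbb E_kA_k+\tfrac d2-\tfrac12(\xi-\mu_k)^TS_k(\xi-\mu_k).\tag{6}$$
For a stationary mixture we take $m=e^{\mathcal L_\omega(q)/\omega}$, and (1) becomes
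$$\Pi_k\ell=\omega\,\Pi_k\log U.\tag{7}$$
Define
$$F(U)=\int U\,(\ell/\omega-\log U+1)=m\,\big(\mathcal L_\omega(q)/\omega-\log m+1\big).$$
Its derivative in $A_k$ vanishes exactly when (7) holds for that $k$. A local maximizer of $F$ on $\mathcal Q_-^K$ normalizes to a local maximizer of $\mathcal L_\omega$.

Finally, let $W=\sum_{j\in E}u_j$ for a set of indices $E$ containing $k$. Since $\log^2(1+s)\le16\sqrt s$,
$$\|\log(U/W)\|_{L^2(q_k)}^2\le16\sum_{i\notin E}\sqrt{\pi_i/\pi_k}\int\sqrt{q_iq_k}.\tag{8}$$

## B Components of non-vanishing weight

We first show that a Gaussian target has no spurious stationary mixtures. The computation is close to the Wasserstein calculus of Lambert et al. (2022), and to an identity of Xu et al. (2024) for the likelihood.

**Lemma B.1.** *Let $\nu=\sum_j\alpha_j\nu_j$ be a finite sum of Gaussian densities with $\alpha_j>0$, and let $Q\in\mathcal Q$. Suppose that $h=\log\nu-Q$ has zero expected gradient and Hessian under each $\nu_j$. Then every $\nu_j$ is proportional to $e^Q$.*

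*Proof.* By Gaussian integration by parts, $\int\nu_j\,b\cdot\nabla h=0$ for every affine vector field $b$. Now $\nu\nabla h=\sum_j\alpha_j\nu_j\nabla(\log\nu_j-Q)$, and each $\nabla(\log\nu_j-Q)$ is affine. Hence $\int\nu|\nabla h|^2=0$, so $\nu\propto e^Q$. Distinct Gaussian densities are linearly independent, which gives the claim. ∎

*Proof of Proposition 3.1.* It suffices to prove the claim along a subsequence of any given subsequence. Let $T=\Sigma_k^{1/2}$. Let $\nu_j$ be the density of $v=T^{-1}(\xi-\mu_k)$ under $q_j$, and let $\nu=\sum_j\pi_j\nu_j$. We may assume that the weights converge, and that each $\nu_j$ either converges to a non-degenerate Gaussian $\bar\nu_j$ or leaves every compact set of Gaussian parameters. Let $E$ be the set of indices of the first kind with $\lim\pi_j>0$. Then $k\in E$ and $\bar\nu_k=\mathcal N(0,\mathrm{Id})$.

For $j\in E$ and $i\notin E$, we have $\sqrt{\pi_i}\int\sqrt{\nu_i\nu_j}\to0$, by the explicit formula for this Gaussian integral. Set $\nu_E=\sum_{j\in E}\pi_j\nu_j$. By (8), $\|\log\nu-\log\nu_E\|_{L^2(\nu_j)}\to0$. Moreover $|\log\nu_E|\le C(1+|v|^2)$, and $\nu_E$ converges pointwise to a positive combination $\bar\nu$ of the $\bar\nu_j$. So, as polynomials in $v$,
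$$\Pi_j\log\nu\to\bar\Pi_j\log\bar\nu\qquad(j\in E),$$
where $\bar\Pi_j$ is the projection associated with $\bar\nu_j$.

By hypothesis, $\Pi_j\log\nu$ equals $\Pi_j\ell/\omega$ up to a constant. Taking the Hessian for $j=k$ shows that $T\,\mathbb E_k[\nabla^2\ell]\,T/\omega$ is bounded. If $x$ is a mode, this gives $\Sigma_k=O(\omega)$. So this bound holds in both cases.

Put $Q_\omega(v)=[P_{\mu_k}(\mu_k+Tv)-\ell(\mu_k)]/\omega$. By Taylor's formula, $[\ell(\mu_k+Tv)-\ell(\mu_k)]/\omega-Q_\omega(v)$ is bounded by $\sqrt\omega$ times a fixed polynomial in $|v|$. Hence $Q_\omega$ converges to some $Q$, and $\bar\Pi_j\log\bar\nu-Q$ is constant for every $j\in E$. Lemma B.1 gives $Q=-|v|^2/2$, that is,
$$T\nabla\ell(\mu_k)/\omega\to0,\qquad TH_{\mu_k}T/\omega\to\mathrm{Id}.$$
Any limit point $T_0$ of the bounded matrices $T/\sqrt\omega$ therefore satisfies $T_0\nabla\ell(x)=0$ and $T_0H_xT_0=\mathrm{Id}$. So $T_0$ is invertible, $x$ is a mode, and $T_0^2=H_x^{-1}$. ∎

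*Proof of Theorem 3.2.* Let $k$ be the given component. Jensen's inequality gives $0\le\mathbb E_k\log(U/u_k)\le\log(1/\pi_k)$. Taking $\mathbb E_k$ in (7), we get $\omega\mathbb E_kA_k\to\ell(x)$. By (6) and Proposition 3.1, $\omega A_k\to P_x$ in $\mathcal Q$. If component $j$ settles at $z$, then (7) gives
$$\mathbb E_j\ell=\omega\,\mathbb E_j\log U\ge\mathbb E_j[\omega A_k].\tag{9}$$
In the limit, $\ell(z)\ge P_x(z)$. ∎

*Proof of Corollary 3.3.* Assume (1), and pass to a subsequence on which the weights converge. The components with positive limit weight are tight, so along a further subsequence they converge to possibly degenerate Gaussians. For each $i$, one of these limits has an atom at $\xi_i^*$, and is thus the Dirac mass there. Theorem 3.2 gives (3).

Assume (3). For distinct $x,z$ in $Z=\{\xi_1^*,\dots,\xi_I^*,y\}$ we have $P_x(z)<\ell(z)$. This is the hypothesis when $z=y$, and follows from $P_x(z)<\ell(x)\le\ell(z)$ otherwise. Theorem 4.3 gives (2), which implies (1). ∎

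## C Necessary conditions

Say that component $j$ is *negligible at* $z$ if there are $\eta>0$ and a neighborhood of $z$ on which $\omega A_j\le\ell(z)-\eta$ for all small $\omega$.

**Lemma C.1.** *Consider a tame sequence with $\omega A_j\le C$ for all $j$, in which component $k$ settles at $z$. Let $W=u_k+\sum_{j\in J}u_j$, with $k\notin J$, and suppose that all other components are negligible at $z$. Suppose also that $\omega\max A_k\to\ell(z)$, or that for some $j\in J$, $\omega A_j$ converges to a polynomial with value $\ell(z)$ at $z$. Then $\|\Pi_k\log(U/W)\|=O(e^{-c/\omega})$.*

*Proof.* Let $v=S_k^{1/2}(\xi-\mu_k)$ and take $\delta$ small. Where $|v|^2\le\delta/\omega$, the point $\xi$ is close to $z$, and either hypothesis gives $\omega\log W\ge\ell(z)-\eta/2$. There, $0\le\log(U/W)\le Ke^{-\eta/(2\omega)}$. Everywhere, $0\le\log(U/W)\le C(1+|v|^2)/\omega$. Since $v$ is standard Gaussian under $q_k$, the $L^2(q_k)$ norm is $O(e^{-c/\omega})$. We conclude by (5) and tameness. ∎

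*Proof of Theorem 4.2.* The conclusion concerns only $Z$, so we pass to subsequences freely. By (7), $\omega\mathbb E_jA_j\le\mathbb E_j\ell$. By (6) and tameness,
$$\omega A_j(\xi)\le\ell(z_j)+o(1)-c|\xi-\mu_j|^2.\tag{10}$$
Order the points so that $\ell(z_1)\ge\dots\ge\ell(z_K)$. By (10), component $j$ is negligible at $z_k$ whenever $j>k$. We prove the following by induction on $k$.

- If $z_k\in X$, then $z_k$ is a mode and $\omega A_k\to P_{z_k}$.
- If $z_k\notin X$, then (2) holds at $z_k$, and component $k$ is negligible at all other points of $Z$.

Fix $k$ and write $z=z_k$. For $j<k$ with $z_j\in X$, the argument of (9) gives $\ell(z)\ge P_{z_j}(z)$. Let $J$ be the set of such $j$ for which equality holds. All components outside $J\cup\{k\}$ are negligible at $z$.

**Case 1: $J$ is empty.** Since component $k$ settles at $z$ and $\omega\log U\le C$,
$$\ell(z)+o(1)=\omega\,\mathbb E_k\log U\le\max\{\omega\max A_k,\ \ell(z)-\eta\}+o(1).$$
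With (10), this gives $\omega\max A_k\to\ell(z)$. Lemma C.1 and (7) yield $\omega A_k=\Pi_k\ell+o(1)\to P_z$. Since $\nabla A_k(\mu_k)=0$ and $\omega S_k\succeq c\,\mathrm{Id}$, the point $z$ is a mode. By (G1), every $z\in X$ falls under this case.

**Case 2: $J$ is not empty.** Then $n:=\nabla\ell(z)\ne0$. Put $W_0=\sum_{j\in J}u_j$ and $W=W_0+u_k$. Lemma C.1 gives
$$\Pi_k\ell=\omega\,\Pi_k\log W+O(e^{-c/\omega}).\tag{11}$$
We have the identity
$$\nabla\big[W_0\log(W/W_0)-u_k\big]=\log(W/W_0)\,\nabla W_0-u_k\nabla\log W.$$
The bracket is bounded by $u_k$ in absolute value, so its gradient integrates to zero. Hence
$$\mathbb E_k\nabla\log W=\sum_{j\in J}\mathbb E_k[\vartheta_j\nabla A_j],\qquad\vartheta_j=\frac{u_j}{u_k}\log\Big(1+\frac{u_k}{W_0}\Big)\ge0.$$
With $s=u_k/W_0$, we have $\sum_j\vartheta_j=s^{-1}\log(1+s)\le1$. Let $\theta_j=\lim\mathbb E_k\vartheta_j$. The gradient of (11) at $\mu_k$ gives $n=\sum_j\theta_j\nabla P_{z_j}(z)$. By (G2), $\sum_j\theta_j\neq1$. This proves (2).

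It remains to show that component $k$ is thin along $n$. Let $T=\Sigma_k^{1/2}$ and $T_0=\lim T/\sqrt\omega$. Let $b=\max_{j\in J\cup\{k\}}A_j(\mu_k)$, and set $b_j=\lim\sqrt\omega\,(A_j(\mu_k)-b)\in[-\infty,0]$. The largest $b_j$ is $0$. The functions $\sqrt\omega\,[\log W(\mu_k+Tv)-b]$ are bounded in absolute value by $C(1+|v|^2)$, and they converge pointwise to
$$\phi(v)=\max\Big\{b_k,\ \max_{j\in J}\big(b_j+T_0\nabla P_{z_j}(z)\cdot v\big)\Big\}.$$
By (11), the projection of $\phi$ onto $\mathcal Q$ under $\mathcal N(0,\mathrm{Id})$ is $T_0n\cdot v$ plus a constant. So the Gaussian average of the distributional Hessian of $\phi$ vanishes. Since $\phi$ is convex, it is affine, with gradient $T_0n$.

If $b_k=-\infty$, then $s\to0$ for each $v$, which would give $\sum_j\theta_j=1$. So the affine function $\phi$ is bounded below, and $T_0n=0$. In other words, $n^T\Sigma_kn=o(\omega)$. By the Cauchy–Schwarz inequality,
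$$\omega\,(\xi-\mu_k)^TS_k(\xi-\mu_k)\ge\frac{\omega\,(n\cdot(\xi-\mu_k))^2}{n^T\Sigma_kn}.$$
By (G3), this tends to infinity uniformly near each other point of $Z$. The induction is complete.

We have shown that $z_k$ satisfies the constraints from the modes $z_j$ with $j<k$. For a mode $z_j$ with $j>k$, we have $P_{z_j}(z_k)<\ell(z_j)\le\ell(z_k)$. So $z_k$ is feasible. ∎

## D Construction of local maximizers

### D.1 The limit problem

For functions $p>0$ and $R\ge0$ on $\mathbb R^d$, and for $B\in\mathcal Q_-$, define
$$G(B;p,R)=\int g\big(e^{B(v)};p(v),R(v)\big)\,dv,\qquad g(u;p,R)=\int_0^u\log\frac p{R+r}\,dr.$$
This is the gain from adding the component $e^B$ to a background $R$ when the target is $p$. The function $g$ is continuous and decreasing in $R$, and
$$|g(u;p,R)|\le u\,\big(1+|\log u|+|\log p|+\log(1+R)\big).\tag{12}$$

Let $z\in Z$ be as in Theorem 4.3. Write $v=s+w$ with $s\in V_z^\perp$ and $w\in V_z$. For $x\in J(z)$ and $b\in\mathbb R^{J(z)}$, set
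$$\log p_z(v)=\nabla\ell(z)\cdot s-\tfrac12w^TH_zw,\qquad h_x(v)=\nabla P_x(z)\cdot s-\tfrac12w^TH_xw,\qquad R_b=\sum_{x\in J(z)}e^{b_x+h_x}.$$
If $z\in X$, then $R_b=0$. In that case, pointwise maximization of $g$ shows that $\log p_z$ is the unique maximizer of $G(\cdot\,;p_z,0)$.

**Lemma D.1.** *Let $z$ be a phantom and $M>0$. There is a compact set $\mathcal K\subset\mathcal Q_-$ such that, whenever $|b|_\infty\le M$, the function $G(\cdot\,;p_z,R_b)$ attains its maximum on $\mathcal Q_-$, and all its maximizers lie in the interior of $\mathcal K$.*

*Proof.* Let $R_-$ and $R_+$ correspond to $b\equiv-M$ and $b\equiv M$. Put $y_x=\log p_z-h_x$. By (G2), the map $v\mapsto((y_x)_x,w)$ is a bijection with constant non-zero Jacobian. By (2),
$$\Big(1-\sum_x\theta_x\Big)\log p_z=-\sum_x\theta_xy_x-\tfrac12w^TN_zw.$$
On the set $\Omega=\{e\,p_z>R_-\}$, all the $y_x$ exceed $-M-1$. Since $\theta_x>0$, $\sum_x\theta_x<1$ and $N_z\succ0$ on $V_z$, we get $\int_\Omega p_z<\infty$. Also,
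$$g(u;p_z,R_b)+u=\int_0^u\log\frac{e\,p_z}{R_b+r}\,dr\le e\,p_z\mathbf 1_\Omega.\tag{13}$$
Indeed, the integrand is non-positive outside $\Omega$, and $\int_0^{a}\log(a/r)\,dr=a$ for all $a>0$.

We have $p_z>R_+$ wherever all the $y_x$ are large. A Gaussian density $\varphi$ concentrated near such a point satisfies $\int\varphi\log(p_z/R_+)>0$. By monotone convergence, this integral is the limit of $G(\log(\epsilon\varphi);p_z,R_+)/\epsilon$ as $\epsilon\downarrow0$. So there are $\delta>0$ and $B_0\in\mathcal Q_-$ such that $G(B_0;p_z,R_b)\ge\delta$ for all $|b|_\infty\le M$.

By (12), $G$ is continuous in $(B,b)$. It thus suffices to show that
$$\{(B,b):\ |b|_\infty\le M,\ G(B;p_z,R_b)\ge\delta\}$$
is compact. Take a sequence $(B_i,b^i)$ in this set. By (13), $\int e^{B_i}$ is bounded.

Suppose that $\|B_i\|\to\infty$ along a subsequence. We may assume that $B_i/\|B_i\|$ converges to a non-zero polynomial, so $B_i(v)\to\pm\infty$ for almost every $v$. By Fatou's lemma, the limit is $-\infty$ almost everywhere. The reverse Fatou lemma, with the integrable bound (13), then gives $\limsup G\le0$, a contradiction.

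So $(B_i)$ is bounded. Any limit point $B$ satisfies $\int e^B<\infty$ by Fatou's lemma, and therefore lies in $\mathcal Q_-$. ∎

### D.2 Proof of Theorem 4.3

We maximize $F$ over a product of compact sets and show that the maximizer is interior. Parameterize the component attached to $z$ by $B_z\in\mathcal Q_-$, through
$$A_z(z+D_zv)=\ell(z)/\omega+B_z(v).$$
A change of variables gives
$$F(U)-F(U-u_z)=e^{\ell(z)/\omega}\det(D_z)\,G(B_z;p^\omega_z,R^\omega_z),$$
where
$$p_z^\omega(v)=e^{[\ell(z+D_zv)-\ell(z)]/\omega},\qquad R_z^\omega(v)=e^{-\ell(z)/\omega}\sum_{z'\ne z}u_{z'}(z+D_zv).$$
Since $\nabla\ell(z)\in V_z^\perp$, we have $p_z^\omega\to p_z$ pointwise, and $|\log p_z^\omega|$ is bounded by a fixed polynomial in $|v|$.

**Step 1: the compact sets.** For $x\in X$, and $B_x$ and $\xi$ in bounded sets,
$$\omega A_x(\xi)=\ell(x)+\tfrac12(\xi-x)^T\nabla^2B_x\,(\xi-x)+O(\sqrt\omega).$$
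Choose a compact neighborhood $\mathcal K_x\subset\mathcal Q_-$ of $\log p_x$ so small that component $x$ is negligible at every $z\in Z$ with $P_x(z)<\ell(z)$, uniformly in $B_x\in\mathcal K_x$.

For a phantom $z$, let $\mathcal K_z\subset\mathcal Q_-$ be a compact set, to be specified in Step 3. On it,
$$\omega A_z(\xi)\le C-c\,(\nabla\ell(z)\cdot(\xi-z))^2/\omega.$$
By (G3), this component is negligible at all other points of $Z$.

For each $\omega$, take a maximizer of $F$ on $\prod_z\mathcal K_z$. These mixtures are tame, and $\omega A_z\le C$ for all $z$. Each $B_z$ maximizes $G(\cdot\,;p_z^\omega,R_z^\omega)$ on $\mathcal K_z$.

The contribution to $R_z^\omega$ of a component negligible at $z$ tends to zero pointwise. It is also at most $e^{C|v|^2}$. Indeed, it is at most $1$ when $|v|^2\le c/\omega$, and at most $e^{C/\omega}$ everywhere.

**Step 2: the modes.** Let $x\in X$. By feasibility and (G1), all other components are negligible at $x$. By (12) and dominated convergence, $G(\cdot\,;p_x^\omega,R_x^\omega)\to G(\cdot\,;p_x,0)$ uniformly on $\mathcal K_x$. Hence $B_x\to\log p_x$, and $B_x$ is interior for small $\omega$.

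So (7) holds for this component, and Lemma C.1 gives $\omega A_x=\Pi_x\ell+O(e^{-c/\omega})$. Since $B_x\in\mathcal K_x$, we have $\mu_x-x=O(\sqrt\omega)$ and $\Sigma_x=O(\omega)$. Taking the gradient at $\mu_x$,
$$O(e^{-c/\omega})=\mathbb E_x\nabla\ell=-H_x(\mu_x-x)+O(\omega),$$
so $\mu_x-x=O(\omega)$. Expanding $\ell$, $\nabla\ell$ and $\nabla^2\ell$ at $x$ in (4), with second-order remainders, now gives $\Pi_x\ell=P_x+O(\omega)$. The constants in the $O(\omega)$ terms depend only on $\ell$ and $\mathcal K_x$. Therefore, for all small $\omega$,
$$\|A_x-P_x/\omega\|\le M_0,\tag{14}$$
with $M_0$ independent of the compact sets chosen for the phantoms.

**Step 3: the phantoms.** Let $z$ be a phantom. For $x\in J(z)$, set $b_x^\omega=(A_x-P_x/\omega)(z)$. By (14), $|b_x^\omega|\le M$, where $M$ depends only on $M_0$ and $Z$. We take for $\mathcal K_z$ the set given by Lemma D.1 for this $M$.

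Since $P_x(z)=\ell(z)$ and $\nabla P_x(z)\in V_z^\perp$, (14) gives
$$A_x(z+D_zv)-\ell(z)/\omega=b_x^\omega+h_x(v)+O\big(\sqrt\omega\,(1+|v|^2)\big).$$
All remaining components are negligible at $z$. Consider a subsequence with $b^\omega\to b$ and $B_z\to B$. As in Step 2, $G(\cdot\,;p_z^\omega,R_z^\omega)\to G(\cdot\,;p_z,R_b)$ uniformly on $\mathcal K_z$. So $B$ maximizes the limit on $\mathcal K_z$, and it is interior by Lemma D.1. Hence $B_z$ is interior for all small $\omega$.

The maximizer is thus a local maximizer of $F$, and it normalizes to a local maximizer of $\mathcal L_\omega$. Since $B_z$ stays in a compact set, $\mu_z\to z$ and $\Sigma_z\asymp D_z^2$. The claims on the weights follow from
$$\int u_z=e^{\ell(z)/\omega}\,\omega^{(d+|J(z)|)/2}\int e^{B_z},$$
because $B_x\to\log p_x$ for $x\in X$, and because every phantom is strictly lower than some point of $X$. ∎

## E The annealed flow

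We prove Theorem 5.1. Given a solution of (3), let $U=mq$, where $\frac{d}{dt}\log m=\mathcal L_\omega(q)-\omega\log m$. Differentiating $A_k$ and comparing with (4) gives $\dot A_k=\Pi_k(\ell-\omega\log U)$. Conversely, solutions of this equation normalize to solutions of (3). For $K=2$, it reads
$$\dot A_k=\Pi_k\ell-\omega A_1-\omega\Pi_k\varepsilon\quad(k=1,2),\qquad\varepsilon=\log(1+e^{A_2-A_1}).\tag{15}$$
The log-masses $\lambda_k=\log\int u_k$ satisfy $\dot\lambda_k=\mathbb E_k\dot A_k$.

Let $\tau$ solve $\dot\tau=1-\omega\tau$ with $\tau(1)=1$. Solving this linear equation shows that
$$\omega\tau\to\gamma,\qquad\tau/t\to1-\gamma,\qquad\tau\asymp t^{\min(a,1)}.$$
For any function $Y$, we have $\tau\frac d{dt}(Y/\tau)=\dot Y+\omega Y-Y/\tau$. Since $\int^\infty dt/\tau=\infty$, it follows that $Y/\tau\to L$ whenever $\dot Y+\omega Y\to L$.

*Proof of part 1.* The components settle at different points, so $\int\sqrt{q_1q_2}\to0$. By (8), $\|\varepsilon\|_{L^2(q_1)}\to0$, and so $\mathbb E_1\nabla^2\varepsilon=S_1^{1/2}\,o(1)\,S_1^{1/2}$. For a fixed vector $n$, (15) shows that $y=n^TS_1n/\tau$ satisfies
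$$\tau\dot y=n^TH_xn+o(1)-(1+o(1))\,y.$$
Hence $S_1/\tau\to H_x$. It follows that $\mathbb E_1A_1=\lambda_1+O(\log t)$, so $\dot\lambda_1+\omega\lambda_1\to\ell(x)$. By (6), $A_1/\tau\to P_x$. In particular,
$$\omega A_1\to\gamma P_x,\qquad A_1/t\to(1-\gamma)P_x.$$

Since $\varepsilon\ge0$, we have $\dot\lambda_2\le\ell(z)-\gamma P_x(z)+o(1)$. With $v=S_2^{1/2}(\xi-\mu_2)$, (15) also gives
$$\frac d{dt}\log\det S_2=o(1)+\omega\,\mathbb E_2[(|v|^2-d)\,\varepsilon].$$
Now $\varepsilon$ is a 1-Lipschitz function of $A_2-A_1$. So the standard deviation of $\omega\varepsilon$ under $q_2$ is at most that of $\omega A_2$ plus that of $\omega A_1$, and both tend to zero. Hence $\log\det S_2=o(t)$, and
$$\max A_2\le t\,[\ell(z)-\gamma P_x(z)+o(1)].$$

Since $\ell(z)<P_x(z)$, we obtain $A_2-A_1\le-ct$ on a fixed neighborhood of $z$. Everywhere, $A_2-A_1\le Ct(1+|\xi|^2)$. Therefore
$$\|\varepsilon\|_{L^2(q_2)}\le e^{-ct}+Ct\,e^{-c/\|\Sigma_2\|}=O(t^{-2}).$$
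By (5) and (15),
$$\dot A_2=P_z-\gamma P_x+o(1)+O(t^{-2}\|A_2\|).$$
Grönwall's lemma gives $\|A_2\|=O(t)$, and then $A_2/t\to P_z-\gamma P_x$. Since $\nabla A_2(\mu_2)=0$, the gradient of this limit vanishes at $z$. ∎

*Proof of part 2.* Define $B,E\in\mathcal Q$ by
$$A_1/\tau=P_x+B,\qquad(A_2-A_1)/t=P_z-P_x+E.$$
Then $A_2/t=P_z-\gamma P_x+E+(\tau/t)B+o(1)$. Set
$$y_1=|\nabla B(x)|,\qquad y_2=\|B\|,\qquad y_3=|\nabla E(z)|,\qquad y_4=\|E\|.$$
The estimates below hold for large $t$, uniformly for $(B,E)$ in a small neighborhood of zero. There,
$$S_1\asymp\tau\,\mathrm{Id},\qquad S_2\asymp t\,\mathrm{Id},\qquad|\mu_1-x|\le Cy_1,\qquad|\mu_2-z|\le C(y_2+y_3)+o(1).$$

The polynomial $P_z-P_x$ is negative at $z$. It is also negative at $x$. Indeed, $P_z-\gamma P_x$ is maximal at $z$, so
$$P_z(x)-\gamma\ell(x)\le\ell(z)-\gamma P_x(z)<(1-\gamma)P_x(z)\le(1-\gamma)\ell(x).$$
Hence $\varepsilon\le e^{-ct}$ near $x$ and near $z$, while $\varepsilon\le Ct(1+|\xi|^2)$ everywhere. So $\|\varepsilon\|_{L^2(q_k)}\le Cte^{-c\tau}$, and $\Pi_k\varepsilon=o(1)$ by (5). Equation (15) becomes
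$$\tau\dot B=-B+(P_{\mu_1}-P_x)+o(1),\qquad t\dot E=-E+(P_{\mu_2}-P_z)-(P_{\mu_1}-P_x)+o(1).$$

For $\zeta\in\{x,z\}$ and $\mu$ near $\zeta$, Taylor's formula gives $\|P_\mu-P_\zeta\|\le C|\mu-\zeta|$ and $|\nabla(P_\mu-P_\zeta)(\zeta)|\le C|\mu-\zeta|^2$. Thus, with upper right derivatives and a fixed $C_1\ge1$,
$$\begin{aligned}
\tau\dot y_1&\le-y_1+C_1y_1^2+o(1),&\qquad t\dot y_3&\le-y_3+C_1y_1+C_1(y_2+y_3)^2+o(1),\\
\tau\dot y_2&\le-y_2+C_1y_1+o(1),&\qquad t\dot y_4&\le-y_4+C_1(y_1+y_2+y_3)+o(1).
\end{aligned}$$
For small $\delta$ and then large $t_0$, the neighborhood $\{y_i\le(4C_1)^i\delta,\ 1\le i\le4\}$ is forward invariant from time $t_0$. Inside it, the inequalities show in turn that $y_1$, $y_2$, $y_3$ and $y_4$ tend to zero.

Hence $A_1/\tau\to P_x$ and $A_2/t\to P_z-\gamma P_x$, which gives the limits of the means and covariances. Finally,
$$(\lambda_2-\lambda_1)/t\to\ell(z)-\gamma P_x(z)-(1-\gamma)\ell(x)<0,$$
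so $\pi_1\to1$. Normalization maps the interior of the invariant neighborhood onto an open set of mixtures. ∎

## F Frozen weights

*Proof of Proposition 5.2.* Part 1 is a special case of Proposition 3.1.

For part 2, let $q_k$ be the law of $x_k+\sqrt\omega\,v$, where the law $\nu_k$ of $v$ ranges over a compact neighborhood of $\mathcal N(0,H_{x_k}^{-1})$ among Gaussians. We have
$$\frac{\mathcal L_\omega(q)}\omega=\sum_k\pi_k\Big(\frac{\mathbb E_k\ell}\omega+\mathcal H(q_k)-\log\pi_k-\mathbb E_k\log\frac q{\pi_kq_k}\Big).$$
By (8), the last expectation tends to zero uniformly. By Taylor's formula, after subtracting a constant that depends only on $\omega$, the right side converges uniformly to
$$-\sum_k\pi_k\,\mathrm{KL}\big(\nu_k\,\|\,\mathcal N(0,H_{x_k}^{-1})\big).$$
This function has a unique maximizer, which is interior. So, for small $\omega$, any maximizer of $\mathcal L_\omega$ on the product of the neighborhoods is interior too, and it is the required local maximizer. ∎
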